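# Almost-Sure Learning Does Not Imply Sure Learning in an Unknown MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský, Pérez and Raskin showed how to learn a near-optimal mean payoff in an unknown Markov decision process (MDP) while satisfying a parity constraint on every run. We ask how far such sure guarantees extend. We consider MDPs that form a single end component, with known support and a known lower bound on their real-valued transition probabilities. In a known MDP, an almost-sure guarantee for any enforceable prefix-independent Borel constraint can be made sure at arbitrarily small cost. One unknown probability is enough to destroy this.

(i) There is a four-state MDP and a non-regular prefix-independent constraint such that one learning strategy obtains mean payoff 1 and satisfies the constraint almost surely, whatever the unknown probability. Every strategy that satisfies it surely obtains mean payoff 0 almost surely, for a comeagre set of values of that probability.

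(ii) The same failure occurs under a parity constraint with three priorities, if mean payoff is replaced by a non-regular prefix-independent goal.

For enforceable parity constraints we find the exact boundary. Every strategy that wins almost surely in all compatible MDPs can be made sure, with arbitrarily small effect on prefix-independent events, if and only if there are no three nested end components that are good, bad and good, with a probabilistic choice in the innermost one. Under such constraints, mean-payoff guarantees can always be kept, up to an arbitrarily small loss of probability.

## 1 Introduction

**Sure guarantees for learning strategies.** A controller that learns online is often correct only with probability one. In reactive synthesis one wants it to be correct on every run. The usual remedy is to watch the controller and to fall back on a safe strategy when the run becomes too unlikely.

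Křetínský, Pérez and Raskin [14] do this in an unknown MDP. In a good end component, they have a learning strategy that almost surely satisfies a parity constraint and obtains the optimal mean payoff. Adding a fallback makes the constraint hold surely, and loses optimality only with probability $\gamma$, for any chosen $\gamma>0$.

In a known MDP, this step uses nothing about parity or mean payoff. It follows from the regularity of Borel measures. In [14] the possible MDPs range over a compact set, and all their probabilities can be estimated to any precision. One might therefore expect the step to be just as general there.

**Problem statement.** We are given the support of an MDP that forms a single end component, and a lower bound on its nonzero probabilities. We are also given a prefix-independent constraint that can be enforced from every state, and a strategy $\sigma$ that satisfies it almost surely for all compatible real transition functions. We ask for a strategy that satisfies the constraint surely and behaves almost like $\sigma$ in all these MDPs. We call $\sigma$ *shieldable* if the probabilities of all events can be approximately preserved, and *convertible* if those of all prefix-independent events can.

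**Contributions.** Our main example shows that the sure guarantees of [14] need both a restriction on the constraint and a restriction on the goal.

- They fail for mean payoff under a certain non-regular constraint (Thm. 7). Like every ω-regular constraint, it is a Boolean combination of $\Sigma^0_2$ sets.
- They fail for a certain $\Sigma^0_2$ goal under a parity constraint (Thm. 6).

In both cases, almost-sure learning succeeds perfectly, and sure synthesis succeeds with arbitrarily high probability in each known MDP.

We then classify parity automata. Call an end component *critical* if its least priority is odd and it contains a good end component with a probabilistic choice. Theorems 9 and 12 give three classes, which can be told apart in polynomial time.

| Critical end components | Every almost-surely winning strategy is shieldable | Every almost-surely winning strategy is convertible |
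|---|---|---|
| none | yes | yes |
| some, but none inside a good one | no | yes |
| one inside a good one | no | no |

Conversion also works for every enforceable prefix-independent constraint that is the intersection of a $\Sigma^0_2$ set and a $\Pi^0_2$ set (Cor. 11). Finally, in all three classes, every mean-payoff guarantee achievable under almost-sure parity is achievable under sure parity, up to $\gamma$ (Thm. 13).

**Example: a coin that issues commands.** Let $\mathcal A_0$ be the following automaton, with initial state $g$ and one unknown probability $x\in[1/3,2/3]$.

| State | Priority | Actions |
|---|---|---|
| $g$ | 2 | *toss*: to $q'$ with probability $x$, otherwise to $g$; *alarm*: to $b$; *reset*: to $d$ |
| $q'$ | 2 | to $g$ |
| $b$ | 1 | to $g$ |
| $d$ | 0 | to $g$ |

Our strategy estimates $x$ ever more precisely. It reads the decimal digits of $x$ as commands for a depth-first traversal of the binary tree. It also draws a random branch of that tree, and raises an alarm whenever the traversal descends one level along this branch. A traversal descends forever along at most one branch, so almost surely it causes only finitely many alarms.

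A fallback mechanism must interrupt the runs in which the traversal does follow the random branch forever. The digits of $x$ can exploit this. They descend along one branch until the mechanism gives up on it, then backtrack and continue with the next. After finitely many commands, the mechanism has given up on every branch. A further command, which visits $d$ and starts a new traversal, allows the attack to be repeated.

**Related works.** The closest work is [14]. Its finite-memory results for mean payoff were strengthened in [13]. Sure constraints are combined with probabilistic goals in known models in [2, 5, 7, 10]. Anand et al. [3] shield learned policies against ω-regular constraints, and bound the interference on histories of any fixed length. We consider infinite runs and require a bound that is uniform over the unknown MDP.

Shielding is a question of uniform tightness. Davies [8] and Preiss [15] showed that a compact family of measures on a σ-compact metric space need not be uniformly tight. Lemma 3 is a discrete form of that phenomenon, for which we claim no novelty. Our contribution is to realize it with a learning strategy in a finite MDP, to defeat also strategies that restart, and to determine where it occurs. Our negligible sets are the null sets of the inverse capital measure of Ruf et al. [17], who use truncated Cauchy laws to separate them from the sets that are null under every law.

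Reading information from the bias of a coin is a familiar device [1]. Our conversion borrows identification by enumeration [11], in the closed-set form of [9], and the resampling of killed particles from Fleming–Viot systems [6].

**Structure of the paper.** Section 2 fixes notation and Section 3 gives the counterexample. Sections 4 and 5 treat shielding and conversion. Two longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Automata and unknown MDPs

An *automaton* has a finite set $Q$ of states, an initial state $q_0$, a finite set $A$ of actions, a nonempty set $T\subseteq Q\times A\times Q$ of transitions, and a priority function $p:Q\to\mathbb N$. **All automata in this paper are strongly connected.**

Fix $\pi_{\min}\in(0,1/k)$, where $k$ is the largest number of successors of a state-action pair. Let $\Delta$ be the compact convex set of real-valued transition functions with support $T$ whose nonzero entries are at least $\pi_{\min}$. A statement holds for *generic* $\delta$ if it holds on a countable intersection of dense open subsets of $\Delta$. Such an intersection is dense by Baire's theorem.

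**Runs and strategies.** Runs are infinite paths and histories are finite paths, both including actions. The runs from $q_0$ form a compact space $\Omega$, whose basic open sets are the cylinders $[h]$ of histories $h$. A set is $\Sigma^0_2$ if it is a countable union of closed sets, and $\Pi^0_2$ if its complement is $\Sigma^0_2$.

A strategy $\sigma$ maps histories to distributions on available actions. The set $\mathrm{Runs}(\sigma)\subseteq\Omega$ of runs consistent with it is closed and does not depend on $\delta$. We write $\mathbb P^\sigma_\delta$ for the law of the run. Outcomes of moves made for different purposes may be drawn in advance from independent sources, without changing this law.

**Objectives.** An *objective* is a Borel set of runs that is prefix-independent: of two runs with a common suffix, it contains both or neither. A strategy $\sigma$ is

- *sure* for $W$ if $\mathrm{Runs}(\sigma)\subseteq W$;
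- *almost-sure* for $W$ if $\mathbb P^\sigma_\delta(W)=1$ for **all** $\delta\in\Delta$.

The objective $W$ is *enforceable* if from every state some strategy produces only runs in $W$.

The objective $\mathrm{Parity}$ asks that the least priority seen infinitely often be even. For this objective we speak of surely and almost-surely *winning* strategies. As in [14], the automaton is *surely good* if $\mathrm{Parity}$ is enforceable.

Given rewards $r:T\to[0,1]$, the mean payoff $\mathrm{MP}$ of a run is the lower limit of its average rewards. We keep $r$ fixed. Unknown rewards are discussed at the end of Section 5.

**End components.** An *end component* (EC) is a nonempty strongly connected set of transitions that contains, with any $(q,a,q')$, all transitions of the pair $(q,a)$. It is *good* if its least priority is even and *bad* otherwise. It is *branching* if one of its pairs has at least two successors. A *critical* EC is a bad EC that contains a good branching EC.

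Under any strategy, the set $\mathrm{Inf}(\rho)$ of transitions that the run $\rho$ takes infinitely often is almost surely an EC [4, Thm. 10.120].

To *walk* to a state inside an EC means to play, in each state, a fixed action of the EC that starts a shortest path to the target within the EC. The duration of a walk has a geometric tail, uniformly over $\Delta$.

### 2.2 Two ways to make a strategy sure

**Definition 1.** A strategy $\sigma$ is *shieldable* for $W$ if for every $\gamma>0$ there is a strategy $\tau$, sure for $W$, such that
$$|\mathbb P^\tau_\delta(E)-\mathbb P^\sigma_\delta(E)|\le\gamma$$
for all $\delta\in\Delta$ and all Borel sets $E$. It is *convertible* for $W$ if this holds with $E$ ranging over objectives only.

Call $N\subseteq\Omega$ *negligible* for $\sigma$ if for every $\gamma>0$ there is an open $U\supseteq N$ with $\mathbb P^\sigma_\delta(U)\le\gamma$ for all $\delta$. Subsets and countable unions of negligible sets are negligible. The following facts are standard.

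**Lemma 2.** Let $\sigma$ be a strategy.

1. For closed $K$, the map $\delta\mapsto\mathbb P^\sigma_\delta(K)$ is upper semicontinuous.
2. A $\Sigma^0_2$ set that is null under every $\mathbb P^\sigma_\delta$ is negligible.
3. If $W$ is enforceable and $\Omega\setminus W$ is negligible, then $\sigma$ is shieldable for $W$.

*Proof.* A closed set is a decreasing intersection of clopen sets, whose probabilities are polynomials in $\delta$. This gives (1). If these polynomials decrease to zero everywhere, they do so uniformly by Dini's theorem. This gives (2) for closed sets, and hence for their countable unions.

For (3), take an open $U\supseteq\Omega\setminus W$ of probability at most $\gamma$ for all $\delta$. Follow $\sigma$ until the current history $h$ satisfies $[h]\subseteq U$, and enforce $W$ from then on. A run without a switch avoids $U$, so it lies in $W$. ∎

**Remark (known MDPs).** Under a single measure, every null set has open supersets of arbitrarily small probability. So for a known $\delta$, the construction in (3) applies to every almost-sure strategy and every enforceable objective. The same holds on average under any fixed prior on $\Delta$. Our negative results concern guarantees that must hold for all $\delta$, as those of [14] do.

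## 3 A Learning Strategy That Cannot Be Made Sure

### 3.1 Traversals

A sequence $y$ of digits defines a *traversal* of the binary tree. The traversal keeps a stack of binary words, which initially holds only the empty word.

- The digit 1 *splits* the top word $w$: it is replaced by $w0$ and $w1$, with $w0$ on top.
- The digit 2 *discards* the top word.
- Other digits do nothing, and nothing happens once the stack is empty.

We say that $y$ *follows* $u\in\{0,1\}^\omega$ if every prefix of $u$ is eventually split. A sequence follows at most one $u$: if it follows a branch through $w0$, then $w1$ never reaches the top of the stack.

**Lemma 3.** Let $Z\subseteq\{1,2\}^\omega\times\{0,1\}^\omega$ be closed. Suppose it contains no pair $(y,u)$ in which $y$ follows $u$. Then there is a $y$ such that $(y,u)\notin Z$ for all $u$.

*Proof.* We choose $y$ digit by digit. Let $w$ be the top word after $y_1\dots y_{t-1}$. Discard $w$ if $Z$ misses $[y_1\dots y_{t-1}]\times[w]$, and split it otherwise.

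Suppose the stack never empties. The split words then form an infinite binary tree, so $y$ follows some $u$ by König's lemma. By construction, $Z$ meets arbitrarily small neighbourhoods of $(y,u)$. Hence $(y,u)\in Z$, a contradiction.

So the stack empties, and every $u$ has a discarded prefix. Any continuation of $y$ has the required property. ∎

### 3.2 The strategy

Let $G\subseteq B\subseteq D$ be ECs, where $G$ is good and branching, $B$ is bad and $D$ is good. Let $g,b,d$ be states of least priority in $G,B,D$ respectively.

Fix $(q,a,q')\in G$ such that $(q,a)$ has at least two successors, and write $x=\delta(q'\mid q,a)$. To *toss* means to walk to $q$ inside $G$ and play $a$. The outcome is 1 if the successor is $q'$, and 0 otherwise.

**Learning strategy.** The strategy $\sigma_*$ keeps a stack, initially empty, and a binary word $s$. It walks to $g$ and then plays in rounds. Round $t=1,2,\dots$ is as follows.

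1. Toss $10^{3t+2}$ times. Let $Y_t=\lfloor10^tf\rfloor\bmod10$, where $f$ is the frequency of the outcome 1 among these tosses.
2. If $Y_t=3$, *reset*: walk inside $D$ to $d$ and back to $g$, set $s$ to the empty word, and let the stack hold only the empty word.
3. Otherwise, apply the digit $Y_t$ to the stack. If this splits the word $s$, raise an *alarm*: walk inside $B$ to $b$ and back to $g$, toss once, and append the outcome to $s$.
4. Walk inside $G$ to $g$.

This strategy is deterministic and computable.

We also use variants $\sigma_m$, for $m\ge1$, that need only $G$ and $B$. The strategy $\sigma_m$ takes step 2 in round $m$, whatever $Y_m$ is, and omits the walk in that step. In all other rounds it takes step 3.

**Lemma 4.** The strategies $\sigma_*$ and $\sigma_m$ are almost-surely winning.

*Proof.* Almost surely all walks terminate. If there are infinitely many resets, the run eventually stays in $D$ and visits $d$ infinitely often, so it wins.

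For each $j$, draw the outcomes appended to $s$ between a reset in round $j$ and the next reset from a separate source $u^{(j)}\in\{0,1\}^\omega$. This source is independent of $(Y_t)_t$, and its law has no atoms.

Suppose the last reset is in round $j$. If there are infinitely many alarms, then $(Y_t)_{t>j}$ follows $u^{(j)}$. This has probability zero, since a sequence follows at most one branch. If there is no reset at all, there are no alarms. So almost every run with finitely many resets eventually stays in $G$. It visits $g$ infinitely often and wins. ∎

Although $\sigma_*$ wins almost surely, no closed set of winning runs captures it.

**Proposition 5.**

1. For every closed $K\subseteq\mathrm{Parity}$, we have $\mathbb P^{\sigma_*}_\delta(K)=0$ for generic $\delta$.
2. For all sufficiently large $m$ and every closed $K\subseteq\mathrm{Parity}$, there is a $\delta$ with $\mathbb P^{\sigma_m}_\delta(K)\le2\cdot10^{-m}$.

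*Proof.* Let $O\subseteq\Delta$ be nonempty and open. By the choice of $\pi_{\min}$, the coordinate $x$ is not constant on the convex set $\Delta$. So $O$ contains a segment $\{\delta(x):x\in I\}$, parametrized by this coordinate over a nondegenerate interval $I$. For every large $m$ there are digits $x_1,\dots,x_{m-1}$ such that all the numbers
$$x(y)=0.x_1\dots x_{m-1}\,3\,y_1y_2\dots\qquad(y\in\{1,2\}^\omega)$$
lie in $I$.

Let $\sigma$ be $\sigma_*$ or $\sigma_m$. We find a $\delta\in O$ with $\mathbb P^\sigma_\delta(K)\le2\cdot10^{-m}$. Taking $O=\Delta$ then gives (2). It also follows that each set $\{\delta:\mathbb P^{\sigma_*}_\delta(K)<1/n\}$ is dense. These sets are open by Lemma 2, which gives (1).

*Fixing the commands and the branch.* For $y\in\{1,2\}^\omega$ and $u\in\{0,1\}^\omega$, let $P_{y,u}$ be the law of the run of $\sigma$ under $\delta(x(y))$, with two changes.

- In every round $t\ge m$, the $t$-th digit of $x(y)$ is used instead of $Y_t$.
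- The $i$-th outcome appended to $s$ after round $m$ is forced to be $u_i$. The successor state in that toss is drawn conditionally on this outcome.

The probability of a cylinder under $P_{y,u}$ depends on finitely many letters of $y$ and $u$, and continuously on $x(y)$. It is therefore continuous in $(y,u)$. Hence $P_{y,u}(K)$ is upper semicontinuous, and
$$Z=\{(y,u):P_{y,u}(K)\ge10^{-m}\}$$
is closed.

Suppose that $y$ follows $u$. After round $m$, the word $s$ is always a prefix of $u$ that lies on the stack and will later be split. So under $P_{y,u}$ there are almost surely infinitely many alarms and no further resets. The run stays in $B$, visits $b$ infinitely often, and loses. Thus $P_{y,u}(K)=0$.

Lemma 3 now gives a $y$ with $P_{y,u}(K)<10^{-m}$ for all $u$.

*Returning to $\sigma$.* Average over $u$ with independent bits of mean $x(y)$. This undoes the second change. The resulting process agrees with that of $\sigma$ unless, for some $t\ge m$, the digit $Y_t$ differs from the $t$-th digit of $x(y)$.

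For $t\ge m$, the fractional part of $10^tx(y)$ lies in $[1/9,2/9]$. A wrong digit in round $t$ therefore requires $|f-x(y)|\ge10^{-t-1}$. By Chebyshev's inequality, this has probability at most $10^{-t}/4$. The sum over $t\ge m$ is less than $10^{-m}$. So $\delta(x(y))$ is as required. ∎

### 3.3 The case of a parity constraint

A sure strategy could still hope to imitate $\sigma_*$ after a finite prefix, for instance by restarting it. We rule this out.

Let $\Gamma$ be the set of runs that have a common suffix with some run in $\mathrm{Runs}(\sigma_*)$. It is prefix-independent. It is also $\Sigma^0_2$, being the union of the closed sets $\{h\rho:h'\rho\in\mathrm{Runs}(\sigma_*)\}$ over all histories $h,h'$ with the same last state.

**Theorem 6.** Suppose that some good EC contains a critical EC. Then $\sigma_*$ is almost-surely winning and sure for $\Gamma$, but every surely winning strategy $\tau$ satisfies
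$$\mathbb P^\tau_\delta(\Gamma)=0\quad\text{for generic }\delta.$$
The last conclusion holds more generally whenever $\mathrm{Runs}(\tau)\cap\Gamma\subseteq\mathrm{Parity}$.

*Proof.* The claims about $\sigma_*$ follow from Lemma 4 and the definition of $\Gamma$. For histories $h,h'$ from $q_0$ with the same last state, let
$$X=\{\rho:h\rho\in\mathrm{Runs}(\tau)\text{ and }h'\rho\in\mathrm{Runs}(\sigma_*)\}.$$
The countably many sets $hX$ have union $\mathrm{Runs}(\tau)\cap\Gamma$. Each set $h'X$ is closed, and is contained in $\mathrm{Parity}$ by prefix-independence.

Suppose $X\ne\emptyset$, and consider a finite prefix of an element of $X$. Since $\sigma_*$ is deterministic, the conditional probability of this prefix after $h'$ under $\sigma_*$ is the product of its transition probabilities. Its conditional probability after $h$ under $\tau$ is at most that product. Sum over the prefixes of length $n$ and let $n\to\infty$. As $X$ is closed, we get
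$$\mathbb P^\tau_\delta(hX)\le\frac{\mathbb P^{\sigma_*}_\delta(h'X)}{\mathbb P^{\sigma_*}_\delta([h'])}.$$
By Proposition 5, for generic $\delta$ the right-hand side vanishes for all these pairs $h,h'$ at once. ∎

### 3.4 The case of a mean-payoff goal

Take the automaton $\mathcal A_0$ of the introduction, with $\pi_{\min}=1/3$. Let $G$ consist of the transitions among $g$ and $q'$. Let $B$ add the loop through $b$, and let $D$ be the whole automaton. Give reward 1 to the transitions of $G$ and reward 0 to the others.

Let $\mathrm{Quit}$ be the set of runs with finitely many tosses, and put
$$W_0=\mathrm{Quit}\cup(\Gamma\cap\mathrm{Parity}).$$
This is an enforceable objective and a Boolean combination of $\Sigma^0_2$ sets.

**Theorem 7.** In $\mathcal A_0$ the following hold.

1. The strategy $\sigma_*$ is almost-sure for $W_0$, and all its runs have mean payoff 1.
2. For every known $x$ and every $\gamma>0$, some strategy is sure for $W_0$ and obtains mean payoff 1 with probability at least $1-\gamma$.
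3. If $\tau$ is sure for $W_0$, then $\mathbb P^\tau_x(\mathrm{MP}=0)=1$ for generic $x$. Moreover, for every $\eta>0$, the rationals $x$ with $\mathbb P^\tau_x(\mathrm{MP}>0)<\eta$ are dense in $[1/3,2/3]$.

*Proof.* In $\mathcal A_0$ all walks surely terminate. Round $t$ has at least $10^{3t+2}$ steps of reward 1 and at most two steps of reward 0. With Lemma 4, this gives (1). The remark after Lemma 2 gives (2).

For (3), every run in $\Gamma$ has infinitely many tosses. So $\mathrm{Runs}(\tau)\cap\Gamma\subseteq\mathrm{Parity}$. By Theorem 6, $\mathbb P^\tau_x(\mathrm{Quit})=1$ for generic $x$, and runs in $\mathrm{Quit}$ have mean payoff 0.

The probability of making at least $n$ tosses is a polynomial in $x$, as one sees by summing over the outcomes of the first $n-1$ tosses. Hence $1-\mathbb P^\tau_x(\mathrm{Quit})$ is upper semicontinuous. The set on which it is below $\eta$ is thus open as well as dense, so its rational points are dense. ∎

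By the last statement, the failure also occurs with the rational probabilities used in [14].

## 4 Shielding under a Parity Constraint

Critical ECs are the only obstacle to shielding. All other ways of losing can be caught by a fallback.

**Lemma 8.** Let $\sigma$ be almost-surely winning. The runs $\rho$ for which $\mathrm{Inf}(\rho)$ is not an EC, or is a bad non-critical EC, form a negligible set.

*Proof.* If $\mathrm{Inf}(\rho)$ is not an EC, then some pair $(q,a)$ is played infinitely often, while some transition $(q,a,q')$ is not taken after some step $n$. Fix these data. Such runs lie in the open set where there are at least $j$ plays of $(q,a)$ after step $n$ and the first $j$ of them miss $q'$. This set has probability at most $(1-\pi_{\min})^j$. So these runs form a negligible set.

Now fix a bad non-critical EC $B$ and a step $n$. For $l\ge n$, define two sets of runs:

- $R_l$ is the clopen set where the transitions at steps $n,\dots,l-1$ lie in $B$;
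- $S_l$ is the closed set where all transitions from step $l$ on lie in a single good EC contained in $B$.

The open sets $U_l=R_l\setminus S_l$ decrease with $l$. They contain every run that stays in $B$ from step $n$ on and has $\mathrm{Inf}(\rho)=B$. Their intersection is null for every $\delta$, since $\mathrm{Inf}(\rho)$ is almost surely a good EC.

No good EC inside $B$ is branching. Hence the conditional probability of $S_l$, given the history before step $l$, does not depend on $\delta$. So $\mathbb P^\sigma_\delta(U_l)$ is a polynomial in $\delta$. By Dini's theorem it tends to zero uniformly. A countable union over all the fixed data completes the proof. ∎

**Theorem 9.** In a strongly connected, surely good automaton, every almost-surely winning strategy is shieldable for $\mathrm{Parity}$ if and only if there is no critical EC.

*Proof.* If there is no critical EC, Lemma 8 covers all losing runs, and Lemma 2(3) applies.

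If there is one, take $\sigma_m$ with $m$ large. For any surely winning $\tau$, apply Proposition 5(2) to $K=\mathrm{Runs}(\tau)$. For some $\delta$, this set has probability 1 under $\tau$ and at most $2\cdot10^{-m}$ under $\sigma_m$. ∎

**Optimality.** The proof shows that no weaker bound survives. Once there is a critical EC, no constant below 1 bounds the cost of shielding for all strategies. The automaton of [14, Fig. 2], which has only two priorities, is of this kind.

## 5 Conversion for Prefix-Independent Objectives

### 5.1 General constraints

To preserve only prefix-independent events, a sure strategy may simulate $\sigma$ on a virtual history and replace that history finitely often. Plain restarts do not suffice, because they favour the behaviours that the fallback mechanism tolerates early on. We choose the replacements so that no virtual history becomes much more likely than it is under $\sigma$.

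**Proposition 10.** Let $W$ be an enforceable objective and $\sigma$ a strategy. Suppose there is a $\Sigma^0_2$ set $F\subseteq\Omega$ such that $\mathbb P^\sigma_\delta(F)=1$ for all $\delta$ and $F\setminus W$ is negligible. Then $\sigma$ is convertible for $W$.

*Proof sketch.* There are closed sets $K_1\subseteq K_2\subseteq\dots\subseteq W$ whose union has high probability for every $\delta$. We keep the virtual history extendable to a run in some $K_n$. When this fails, we refine the estimate of $\delta$, choose the least index that is still plausible, and draw a new virtual history.

Successive estimates are required to approach each other. They therefore converge in $\Delta$ even on runs of probability zero, which keeps the index bounded on every run. A finite budget of replacements for each index then makes the guarantee sure. Appendix A gives the full proof.

**Corollary 11.** In a strongly connected automaton, let $W$ be an enforceable objective of the form $F\cap H$, where $F$ is $\Sigma^0_2$ and $H$ is $\Pi^0_2$. Then every almost-sure strategy for $W$ is convertible for $W$.

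*Proof.* The set $F\setminus W$ lies in the complement of $H$, which is negligible by Lemma 2(2). ∎

When they are enforceable, this covers strict mean-payoff thresholds, energy constraints with an unspecified finite initial credit, and parity with priorities $\{1,2,3\}$.

**Optimality.** The intersection cannot be replaced by a union. Parity with priorities $\{0,1,2\}$ is the union of a $\Sigma^0_2$ set and a $\Pi^0_2$ set, and Theorem 6 applies to it in $\mathcal A_0$.

### 5.2 Parity constraints

**Theorem 12.** In a strongly connected, surely good automaton, every almost-surely winning strategy is convertible for $\mathrm{Parity}$ if and only if no good EC contains a critical EC.

*Proof.* Necessity is Theorem 6. For sufficiency, let $F$ be the set of runs that eventually stay in one good EC. It is $\Sigma^0_2$, and has probability 1 under every almost-surely winning strategy.

Let $\rho\in F$ be losing. Then $\mathrm{Inf}(\rho)$ is either not an EC, or a bad EC inside a good one and hence not critical. So $F\setminus\mathrm{Parity}$ is negligible by Lemma 8, and Proposition 10 applies. ∎

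**Remark (deciding the class).** For each priority $j$, compute the maximal ECs among those that use only priorities at least $j$. Keep the ones in which $j$ occurs. Every EC with least priority $j$ lies in exactly one of these, and enlarging ECs in this way preserves inclusions. It is therefore enough to test the conditions of Theorems 9 and 12 on these polynomially many ECs.

### 5.3 Mean payoff under a parity constraint

When the constraint is parity and the goal is mean payoff, as in [14], the obstruction disappears. This holds for every guarantee on the mean payoff, including exact optimality with any given probability.

**Theorem 13.** In a strongly connected, surely good automaton, let $\sigma$ be almost-surely winning and let $\gamma>0$. There is a surely winning $\tau$ such that, for all $\delta\in\Delta$ and all $v\in\mathbb R$,
$$\mathbb P^\tau_\delta(\mathrm{MP}\ge v)\ge\mathbb P^\sigma_\delta(\mathrm{MP}\ge v)-\gamma.$$

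*Proof sketch.* Between the steps of $\sigma$, insert ever longer episodes that optimize the mean payoff in the current maximal good EC and visit its least priority. With high probability this does not lower the mean payoff. It also makes the nesting of ECs inside that component irrelevant, so Proposition 10 applies. Appendix B gives the full proof.

**Remark (unknown rewards).** The results of this section also hold when rewards are discovered during the run, as in [14], provided the hypotheses hold for each reward function. The sure strategy first tries to observe every transition and return to $q_0$, within a deadline that it misses with probability at most $\gamma$. If it misses the deadline, it enforces the constraint. Otherwise it knows $r$ and uses the strategy constructed for that $r$.

## 6 Conclusion

In an unknown MDP, passing from almost-sure to sure correctness can cost the entire payoff. For parity constraints, the nesting of end components decides exactly when prefix-independent guarantees can be preserved.

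The objectives $\Gamma$ and $W_0$ are built for the purpose. It is open whether the separation occurs for a restricted specification language, such as deterministic pushdown automata. Our positive results assert only the existence of sure strategies, and we have not studied when these can be computed. Automata with several maximal ECs also remain to be treated.

## A Proof of Proposition 10

Fix $\gamma\in(0,1/12]$, and put $\beta=6\gamma$ and $e_t=\gamma2^{-t}$ for $t\ge1$. We construct a sure strategy with error at most $11\gamma$.

Write $F$ as an increasing union of closed sets $F_1,F_2,\dots$. Choose an open $U\supseteq F\setminus W$ of probability at most $\gamma$ for all $\delta$. The sets $K_n=F_n\setminus U$ are closed, increasing and contained in $W$, and
$$\lim_n\mathbb P^\sigma_\delta(K_n)\ge1-\gamma\qquad\text{for all }\delta\in\Delta.$$
Let $L_n$ be the set of finite prefixes of runs in $K_n$.

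**Schedules.** Let $\|\delta-\delta'\|$ be the largest total variation distance between $\delta(q,a)$ and $\delta'(q,a)$ over all pairs $(q,a)$. A *schedule* is a sequence $\delta_1,\delta_2,\dots$ in $\Delta$ with $\|\delta_t-\delta_{t+1}\|\le2e_t$ for all $t$. It has a limit $\delta_\infty\in\Delta$, and $\|\delta_t-\delta_\infty\|\le4e_t$.

Fix a schedule. Let $\lambda$ be the law of the run of $\sigma$ when the successor at step $t$ is drawn from $\delta_t$. Let $\lambda_t$ be the law of its prefix of length $t$. Coupling step by step shows that $\lambda$ is within $4\gamma$ of $\mathbb P^\sigma_{\delta_\infty}$ in total variation. So $\lambda(K_n)\ge1-\beta$ for some $n$.

Define
$$n_t=\min\{n:\lambda_t(L_n)\ge1-\beta\}.$$
The quantity $\lambda_t(L_n)$ is nonincreasing in $t$ and at least $\lambda(K_n)$. Hence **for every schedule, the sequence $(n_t)$ is nondecreasing and bounded.** Both $\lambda_t$ and $n_t$ depend only on $\delta_1,\dots,\delta_t$.

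**An ideal process.** For the fixed schedule we define a history $H_t$ of length $t$ and an index $N_t$, starting from $(H_0,N_0)=(q_0,n_0)$. We maintain the invariant
$$H_t\in L_{N_t},\qquad N_t\le n_t,\qquad \Pr[H_t=h]\le\frac{\lambda_t(h)}{1-\beta}\ \text{ for all }h.\tag{$*$}$$

At step $t$, extend $H_{t-1}$ by an action drawn from $\sigma(H_{t-1})$ and a successor drawn from $\delta_t$. Call the result $H'$. By induction, $\Pr[H'=h]\le\lambda_t(h)/(1-\beta)$.

- If $H'\in L_{N_{t-1}}$, set $(H_t,N_t)=(H',N_{t-1})$.
- Otherwise *jump*: set $N_t=n_t$ and draw $H_t$ from the distribution $J_t$ defined next.

Let $\nu_t(h)$ be the probability that $H'=h$ and there is no jump at step $t$. It is supported on $L_{n_t}$. For $h\in L_{n_t}$ of length $t$, put
$$v_t(h)=\frac{\lambda_t(h)}{1-\beta}-\nu_t(h)\ge0.$$
Let $J_t$ be proportional to $v_t$, or uniform on these histories if $v_t$ vanishes. It depends only on $\delta_1,\dots,\delta_t$.

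By the definition of $n_t$, the total mass of $v_t$ is at least $1-\sum_h\nu_t(h)$, which is the probability of a jump. Therefore $\Pr[H_t=h]\le\nu_t(h)+v_t(h)$ on $L_{n_t}$, and $(*)$ is preserved.

**Counting jumps.** Call a jump at step $t$ an *$n$-jump* if $N_{t-1}=n_t=n$. Every other jump strictly increases the index.

An $n$-jump requires $H'$ to leave $L_n$ exactly at its last step. This has probability at most
$$\frac{\lambda_{t-1}(L_n)-\lambda_t(L_n)}{1-\beta}.$$
The sum of these terms over all $t$ with $n_t=n$ telescopes to at most $\beta/(1-\beta)\le1$. So the expected number of $n$-jumps is at most 1. By Markov's inequality, with probability at least $1-\gamma$ there are at most $2^n/\gamma$ $n$-jumps for every $n$.

Since the index is bounded, there are almost surely finitely many jumps. So $H_t$ is eventually a prefix of a single run $\rho_\infty$. By $(*)$, every history $h$ satisfies
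$$\Pr[\rho_\infty\in[h]]=\lim_t\Pr[H_t\text{ extends }h]\le\frac{\lambda([h])}{1-\beta}.$$
This inequality extends to open sets, and by regularity to all Borel sets. Hence the law of $\rho_\infty$ is within $\beta$ of $\lambda$ in total variation.

**The strategy.** The strategy $\tau$ keeps a pair $(H,N)$, initially $(q_0,n_0)$, where $H$ ends in the current state. It performs step $t$ by playing $\sigma(H)$ and observing the successor in the actual MDP. If the extended history lies in $L_N$, it does nothing more. Otherwise it jumps, as follows.

1. It computes those estimates among $\delta_1,\dots,\delta_t$ that it has not computed before. The estimate $\delta_i\in\Delta$ comes from a fresh finite batch of samples of every pair $(q,a)$, each obtained by walking to $q$ and playing $a$. The batch is large enough that $\|\delta_i-\delta\|\le e_i$ with probability at least $1-e_i$, for every true $\delta$.
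2. It sets $N=n_t$, draws $H$ from $J_t$, and walks to the last state of $H$.

The $j$-th walk has a finite deadline that is missed with probability at most $e_j$, for every $\delta$. The strategy *gives up*, and enforces $W$ forever, as soon as one of the following happens:

- a deadline is missed;
- two consecutive estimates violate the schedule inequality;
- for some $n$, the number of $n$-jumps exceeds $2^n/\gamma$.

As long as it has not given up, its estimates extend to a schedule, so $n_t$ and $J_t$ are defined.

This description uses private random draws. Formally, $\tau$ is the conditional distribution of the next action given the actual history, which does not depend on $\delta$. Only finitely many private outcomes are possible between two moves. So by König's lemma, every run in $\mathrm{Runs}(\tau)$ comes from an execution of the description.

**The strategy is sure.** An execution that gives up satisfies $W$ by prefix-independence. Consider one that does not. Each of its jumps takes finitely many moves.

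If it had infinitely many jumps, it would compute all the estimates, and they would form a schedule. The index would then be bounded, and the budgets would allow only finitely many jumps. This is a contradiction.

After the last jump, the virtual history grows inside one set $L_n$. Its limit lies in the closed set $K_n\subseteq W$ and has a common suffix with the actual run. So the actual run lies in $W$.

**The error.** Fix the true $\delta$ and draw all batches in advance. With probability at least $1-\gamma$, we have $\|\delta_t-\delta\|\le e_t$ for all $t$. Condition on batches with this property. The estimates then form a schedule, and its law $\lambda$ is within $\gamma$ of $\mathbb P^\sigma_\delta$.

Until $\tau$ gives up, its pair $(H,N)$ evolves as in the ideal process, except that successors are drawn from $\delta$ instead of $\delta_t$. The two can be coupled so that they disagree with probability at most $\sum_te_t=\gamma$. Deadlines and budgets contribute at most $\gamma$ each. Outside these events, the actual run has a common suffix with $\rho_\infty$.

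Adding these five terms and $\beta$, every objective $E$ satisfies
$$|\mathbb P^\tau_\delta(E)-\mathbb P^\sigma_\delta(E)|\le5\gamma+\beta=11\gamma.\qquad∎$$

## B Proof of Theorem 13

For an EC $G$, let $\mathrm{Val}_\delta(G)$ be the optimal expected mean payoff of the MDP restricted to $G$. We use two known facts.

**(a)** For every $\eta>0$ and every starting state in $G$, there is a strategy inside $G$ that obtains $\mathrm{MP}\ge\mathrm{Val}_\delta(G)$ with probability at least $1-\eta$, for all $\delta\in\Delta$. This follows from [12, Thm. 2], which bounds the regret in a finite communicating MDP by $O(\sqrt{n\log(n/\eta)})$ for all horizons $n>1$, with probability at least $1-\eta$. To fit that model, include the last transition in the state, so that rewards depend on states only. For rational $\delta$, see also [14, Sect. 3.2].

**(b)** Under any strategy, almost every run that eventually stays in $G$ has $\mathrm{MP}\le\mathrm{Val}_\delta(G)$. Indeed, the optimality equations [16, Ch. 9] give a function $f$ with
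$$\mathrm{Val}_\delta(G)+f(q)\ge\sum_{q'}\delta(q'\mid q,a)\bigl(r(q,a,q')+f(q')\bigr)$$
for all pairs $(q,a)$ of $G$. Sum this along the run and apply the strong law for martingales with bounded increments.

The union of two good ECs that share a state is a good EC. So the maximal good ECs have disjoint sets of states, and there are at most $|Q|$ of them. For each one, keep a suspended copy of the strategy from (a), with $\eta=\gamma/(2|Q|)$.

Define $\sigma'$ by simulating $\sigma$ with interruptions. Suppose that, before the $t$-th step of $\sigma$, the current state $q$ lies in a maximal good EC $G$. Then $\sigma'$ does the following inside $G$.

1. It walks to a state of least priority in $G$.
2. It walks to the state where the copy for $G$ is suspended, and runs that copy for $t$ steps.
3. It walks back to $q$.

The simulated run has law $\mathbb P^\sigma_\delta$. Almost surely it eventually stays in some maximal good EC $G$, and then so does the run of $\sigma'$.

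After $t$ simulated steps, the copy for this $G$ has made $\Theta(t^2)$ steps. By the geometric tails of walks and the Borel–Cantelli lemma, all other steps almost surely number $O(t\log t)$. So the mean payoff of the run equals that of the copy. Each copy draws its outcomes from its own source and fails with probability at most $\eta$. By (a), (b) and a union bound,
$$\mathbb P^{\sigma'}_\delta(\mathrm{MP}\ge v)\ge\mathbb P^\sigma_\delta(\mathrm{MP}\ge v)-\gamma/2\qquad\text{for all }\delta\text{ and }v.$$

Let $F$ be the $\Sigma^0_2$ set of runs that eventually stay in a maximal good EC. It has probability 1 under $\sigma'$ for every $\delta$. Let $M$ be the set of states that have least priority within their maximal good EC.

Every run in $F\setminus\mathrm{Parity}$ visits $M$ only finitely often. The runs that visit $M$ finitely often form a $\Sigma^0_2$ set that is null under $\sigma'$ for every $\delta$. By Lemma 2(2), this set is negligible for $\sigma'$.

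Proposition 10 now shows that $\sigma'$ is convertible for $\mathrm{Parity}$. Each set $\{\mathrm{MP}\ge v\}$ is an objective, so a conversion with error $\gamma/2$ gives the required $\tau$. ∎
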